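# Following Power Profiles Online in Electric Vehicle Charging and Speed Scaling with Job-Specific Speed Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charging facilities for electric vehicles (EVs) are planned in terms of their aggregated power profile, while individual vehicles become known only on arrival. Winschermann et al. model this as speed scaling with job-specific speed limits. They show that an online scheduler cannot reproduce the optimal profile exactly, even if that profile is announced in advance. We determine how closely a profile can be followed.

First, we give a deterministic online algorithm that receives no prediction and whose aggregated speed is, *at every point in time*, at most 75 times that of the optimal offline schedule. This one schedule serves all convex objectives simultaneously. In particular, the optimal competitive ratio for energy is $2^{\Theta(\alpha)}$, where the previous upper bound was $\alpha^\alpha$.

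Second, we consider an arbitrary announced profile under which the $n$ jobs can be scheduled. Here the best possible factor is $\Theta(\log n/\log\log n)$. A factor $O(1+\log\Delta)$ also suffices, where $\Delta$ is the ratio of the largest to the smallest positive value of the profile.

## I. Introduction

The grid connection of a parking lot sees only the total power drawn by the vehicles. Losses, peak tariffs and contracted limits all refer to this aggregated profile. It is therefore natural to choose a profile first and to distribute it over the vehicles as they arrive. In classical speed scaling [2] this loses nothing, since Earliest Deadline First meets all deadlines under any profile that admits a schedule.

Vehicles, however, have maximum charging rates. Winschermann, Antoniadis, Gerards, Hoogsteen and Hurink [1] formalize the resulting problem as Deadline-Based Speed-Scaling with Speed Limits (DSL). Their offline algorithm FOCS computes a profile $P^*$ that is optimal for all increasing convex objectives. For the energy objective $\int(\text{speed})^\alpha$, they show that Optimal Available has competitive ratio exactly $\alpha^\alpha$. They also prove that no deterministic online rule can follow a given profile exactly, and they name global power limits as future work. This leaves open whether speed limits cost a constant factor or an unbounded one. Without speed limits, Bansal, Kimbrel and Pruhs [3] obtain energy ratio $2(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$ and peak ratio $e$.

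With unit speed limits and a constant profile, the question is the online machine minimization problem of Phillips et al. [4]. For instances that fit on $m$ machines, Chen, Megow and Schewior [5] achieve a factor $O(\log m)$, and Im et al. [6] achieve $O(\log\log m)$. The latter is the best published bound we know of; see also [7]. For time-varying power limits, Chen et al. [8] analyze a variant of Least Laxity First. Their factor is linear in $\Delta$ and also depends on the demands and inter-arrival times. They state that no finite factor suffices in general, but the lower bound they cite concerns only Least Laxity First.

We establish the following results.

- An online algorithm without predictions keeps its profile below $75P^*(t)$ at all times $t$ (Theorem 8). It is thus $75^\alpha$-competitive for every $\alpha>1$ at once. A constant ratio for machine minimization is a special case.
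- An arbitrary feasible profile, given in advance, can be followed within a factor $O(\log n/\log\log n)$, and this order is optimal (Theorems 9 and 11). If the profile is revealed only in real time, the optimal factor is exactly $n$.
- A profile given in advance can also be followed within a factor $O(1+\log\Delta)$, with no assumption on the jobs (Theorem 12).

Section II fixes the model, and Section III collects properties of the offline optimum. Section IV shows how to follow the optimal profile, Section V treats arbitrary profiles, and Section VI concludes.

## II. Problem statement

Jobs $1,\dots,n$ are numbered in order of release. Job $j$ has a window $W_j=[r_j,d_j)\subseteq\mathbb R_{\ge0}$, a speed limit $\ell_j$ and a workload $p_j$ with $0<p_j\le\ell_j|W_j|$. An online algorithm learns of job $j$ at time $r_j$. Step functions are right-continuous and have finitely many steps. We write $x^+=\max\{x,0\}$.

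**Definition 1.** A *feasible schedule* $s$ consists of measurable functions $s_j$ with $0\le s_j\le\ell_j\mathbf 1_{W_j}$ and $\int s_j\ge p_j$. Its *profile* is $\mathrm{PF}_s=\sum_js_j$, and its *energy* is $\int\mathrm{PF}_s^\alpha$.

Surplus work can be avoided by stopping each job once it is complete.

**Definition 2.** Let $P\ge0$ be a step function of bounded support. An instance *fits under* $P$ if it has a feasible schedule with profile at most $P$. An online algorithm *follows $P$ within factor $c$* on this instance if it produces a feasible schedule with profile at most $cP$.

The *laxity* of job $j$ is $\lambda_j=|W_j|-p_j/\ell_j$. During a set of times $S$, every feasible schedule gives job $j$ at least the *forced work*
$$f_j(S)=\ell_j\big(|S\cap W_j|-\lambda_j\big)^+,$$
called its contribution in [5]. For a job set $A$, let $f_A=\sum_{j\in A}f_j$.

**Definition 3.** For a real $m>0$, a job set $A$ is *$m$-bounded* if $f_A(S)\le m|S|$ for all measurable $S$.

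By approximation, it suffices to check finite unions of bounded intervals.

## III. Offline scheduling

We use the following result of [1, Section III]. Every job set has a unique *optimal profile* $Q$, which is a step function. It minimizes $\int\bar F(\mathrm{PF}_s)$ for every increasing, strictly convex, differentiable $\bar F$. It is attained by a schedule of step functions that gives each job exactly its workload and satisfies, for all $t,t'\in W_j$,
$$s_j(t')>0\ \text{ and }\ Q(t)<Q(t')\quad\Longrightarrow\quad s_j(t)=\ell_j.\tag{1}$$
The optimal profile of the whole instance is denoted by $P^*$.

**Lemma 1.** Let $Q$ be the optimal profile of a job set $A$.

1. For $a\ge0$ and $S=\{Q>a\}$, we have $f_A(S)=\int_SQ$.
2. If $A'\supseteq A$ has optimal profile $Q'$, then $Q'\ge Q$.
3. $Q$ is positive on every window of $A$, and non-increasing from the last release time in $A$ onwards.

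*Proof of Lemma 1:* By (1), a job that runs in $S$ runs at full speed on $W_j\setminus S$. It therefore receives exactly $f_j(S)$ in $S$. All other jobs have $f_j(S)=0$. This proves part 1.

For part 2, suppose $Q'(t)\le a<Q(t)$. Let $S=\{Q>a\}$, $S'=\{Q'>a\}$ and $D=S\setminus S'$, so that $|D|>0$. Part 1 and the convexity of $x\mapsto x^+$ give the contradiction
$$a|D|<\int_DQ\le f_A(S)-f_A(S\cap S')\le f_{A'}(S\cup S')-f_{A'}(S')\le\int_DQ'\le a|D|.$$

Positivity in part 3 is immediate from (1). Now suppose that all jobs are released by time $t$, and that $Q(t)<Q(t')$ for some $t'>t$. Every job running at $t'$ then runs at full speed at $t$. Hence $Q(t)\ge Q(t')$, a contradiction. ∎

## IV. Online scheduling

We first schedule $m$-bounded instances, for known $m$, with profile at most $18m$. We then cut an arbitrary instance into such instances, each of which is active only where $P^*$ is correspondingly large.

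### A. Preliminaries

The first lemma is a form of the Hardy–Littlewood maximal inequality. Bidlingmaier [7, Lemma 7] uses the same kind of enlargement to reduce laxities.

**Lemma 2 (Enlargement).** Let $g,w\ge0$ be step functions on $\mathbb R$ such that $g$ has bounded support and $g>w$ wherever $g>0$. Then there is an open set $U$ with $\int_Uw\le2\int g$ and the following property. For every bounded interval $W$, either $U$ contains the interior of $W$, or $\int_{U\cap W}w\ge\int_Wg$.

*Proof of Lemma 2:* Let $U$ be the union of all bounded open intervals $J$ with $\int_Jg>\int_Jw$. A compact subset of $U$ is covered by finitely many such intervals, and a minimal subcover contains each point at most twice. This gives $\int_Uw\le2\int g$.

Suppose that the interior $W^\circ$ is not contained in $U$. Then every component $C$ of $U\cap W^\circ$ has an endpoint outside $U$. We have $\int_Cg\le\int_Cw$, since otherwise a slight extension of $C$ would put that endpoint into $U$. Sum over the components and use that $g=0$ almost everywhere outside $U$. ∎

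We give each job a reduced speed limit and a reduced laxity:
$$\hat\ell_j=\frac{p_j}{|W_j|-\lambda_j/2},\qquad\hat\lambda_j=\frac{\lambda_j}{3}.$$

**Lemma 3.** In an $m$-bounded instance, $\hat\ell_j\le\min\{\ell_j,2m\}$ for all $j$. Moreover, every finite union $S$ of bounded intervals satisfies
$$\sum_j\hat\ell_j\big(|S\cap W_j|-\hat\lambda_j\big)^+\le8m|S|.$$

*Proof of Lemma 3:* The first claim follows from $p_j=\ell_j(|W_j|-\lambda_j)=f_j(W_j)\le m|W_j|$.

For the second, apply Lemma 2 with $g=3\cdot\mathbf 1_S$ and $w=1$, so that $|U|\le6|S|$. If $U$ contains the interior of $W_j$, then the $j$-th term is at most
$$p_j\,\frac{|W_j|-\lambda_j/3}{|W_j|-\lambda_j/2}\le\frac43p_j=\frac43f_j(U).$$
Otherwise $|U\cap W_j|\ge3|S\cap W_j|$, and the term is at most $\frac13f_j(U)$. The sum is therefore at most $\frac43m|U|\le8m|S|$. ∎

### B. Following a constant profile

*1) Algorithm formulation.* For a job set $A$, let $\hat\ell_A(t)=\sum_{i\in A}\hat\ell_i\mathbf 1_{W_i}(t)$. For $a\in\mathbb R$, $t\ge 0$ and $1\le j\le n+1$, define
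$$\Psi(A,a,t)=\int_0^t\big(\hat\ell_A(\tau)-a\big)^+d\tau-\sum_{i\in A}\hat\ell_i\hat\lambda_i,\qquad\Phi_j(a,t)=\max_{A\subseteq\{j,\dots,n\}}\Psi(A,a,t).$$
Informally, $\Phi_j(a,t)$ measures how much the jobs from $j$ onwards have overloaded a capacity $a$ by time $t$. It is continuous and piecewise linear in $t$. Let $\varphi_j(a,t)$ be its right derivative in $t$, and put
$$\Gamma(x)=\min\Big\{1,\frac{x}{20m}\Big\},\qquad\psi_j(t)=\int_{-20m}^\infty\Gamma\big(\varphi_j(a,t)\big)\,da.$$
Algorithm FLAT$(m)$ runs job $j$ at speed
$$s_j(t)=\psi_j(t)-\psi_{j+1}(t),\qquad t\in W_j.\tag{2}$$

A job released after $t$ cannot increase $\Psi$ on a sufficiently short interval $[t,t+\varepsilon)$. Hence (2) depends only on jobs already released, and FLAT is online. As in [5], a job reacts only to jobs released after it. The formula (2) takes the place of the laxity budgets used there.

*2) Algorithm analysis.*

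**Lemma 4 (Monotonicity).** The value $\varphi_j(a,t)$ is non-increasing in $a$ and in $j$, and $\varphi_{n+1}(a,t)=(-a)^+$. If the instance is $m$-bounded, then $\varphi_j(a,t)=0$ for $a\ge8m$.

*Proof of Lemma 4:* Fix $t$, and call $A$ *optimal for $(j,a)$* if it attains $\Phi_j(a,t)$. Since $\Phi_j$ is a finite maximum,
$$\varphi_j(a,t)=\max\big\{(\hat\ell_A(t)-a)^+:\ A\text{ optimal for }(j,a)\big\}.\tag{3}$$
Let $j'\le j$ and $a'\le a$. Let $A$ be optimal for $(j,a)$ and $A'$ optimal for $(j',a')$. Convexity of $x\mapsto x^+$ gives
$$0\le\Psi(A,a,t)-\Psi(A\cap A',a,t)\le\Psi(A\cup A',a',t)-\Psi(A',a',t).$$
Thus $A\cup A'$ is optimal for $(j',a')$, and (3) yields $\varphi_{j'}(a',t)\ge\varphi_j(a,t)$. For $j=n+1$, only $A=\emptyset$ is available.

Now let $a\ge8m$. For any $A$, put $S=\{\tau\in[0,t):\hat\ell_A(\tau)>a\}$. By Lemma 3,
$$\Psi(A,a,t)=\sum_{i\in A}\hat\ell_i\big(|S\cap W_i|-\hat\lambda_i\big)-a|S|\le0.$$
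Hence $\Phi_j(a,\cdot)$ vanishes identically. ∎

**Theorem 5.** On every $m$-bounded instance, FLAT$(m)$ produces a feasible schedule with profile at most $18m$.

*Proof of Theorem 5:* By Lemma 4, all differences $\psi_j-\psi_{j+1}$ are non-negative. The profile is therefore at most $\psi_1-\psi_{n+1}\le28m-10m=18m$.

For feasibility, fix $j$. Replace the lower limit of integration in $\Psi$ by $r_j$. For $t\ge r_j$, this changes $\Phi_j(a,t)$ and $\Phi_{j+1}(a,t)$ by $r_j(-a)^+$, so their derivatives in $t$ are unaffected. For $t\in[r_j,d_j]$, job $j$ now covers the whole range of integration. Distinguishing whether $j\in A$ gives
$$\Phi_j(a,t)=\max\big\{\Phi_{j+1}(a,t),\ \Phi_{j+1}(a-\hat\ell_j,t)-\hat\ell_j\hat\lambda_j\big\}.$$
Consequently,
$$D(a,t):=\Phi_{j+1}(a-\hat\ell_j,t)-\Phi_j(a,t)=\min\big\{\hat\ell_j\hat\lambda_j,\ \Phi_{j+1}(a-\hat\ell_j,t)-\Phi_{j+1}(a,t)\big\}.$$

By the second expression and Lemma 4, $D(a,\cdot)$ is non-decreasing. It starts at $D(a,r_j)=0$ and never exceeds $\hat\ell_j\hat\lambda_j$. By the first expression, its right derivative is
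$$\dot D(a,t)=\varphi_{j+1}(a-\hat\ell_j,t)-\varphi_j(a,t).$$
This vanishes for $a\ge10m$, because $\hat\ell_j\le2m$.

Lemma 4 gives $\Gamma(\varphi_{j+1}(a,t))=1$ for $a\le-20m$. A change of variable therefore yields
$$\hat\ell_j-s_j(t)=\int_{-20m}^\infty\Big[\Gamma\big(\varphi_{j+1}(a-\hat\ell_j,t)\big)-\Gamma\big(\varphi_j(a,t)\big)\Big]da.$$
The integrand lies between $0$ and $\dot D(a,t)/(20m)$. Hence $s_j\le\hat\ell_j\le\ell_j$, and
$$\int_{W_j}(\hat\ell_j-s_j)\le\frac1{20m}\int_{-20m}^{10m}D(a,d_j)\,da\le\frac32\hat\ell_j\hat\lambda_j=\frac{\hat\ell_j\lambda_j}2.$$
So job $j$ receives at least $\hat\ell_j(|W_j|-\lambda_j/2)=p_j$. ∎

### C. Following the optimal profile

*1) Algorithm formulation.* Let $P_j$ be the optimal profile of jobs $1,\dots,j$, with their original windows and workloads. It can be computed by FOCS at time $r_j$. By Lemma 1,
$$P_1\le P_2\le\dots\le P_n=P^*.$$
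Algorithm TRACK handles the release of job $j$ as follows.

1. The *class* $k_j$ of the job is the largest integer $k$ with $|W_j\cap\{P_j>2^k\}|>\lambda_j$.
2. Let $H_j=W_j\cap\{P_j>2^{k_j}\}$. The *head* of $j$ is the job with window $H_j$, speed limit $\ell_j$ and laxity $\lambda_j$. All heads of class $k$ are scheduled by one copy of FLAT$(2^{k+1})$.
3. On its *tail* $W_j\setminus H_j$, job $j$ runs at speed $\ell_j$.

By part 3 of Lemma 1, the class exists and $H_j$ is an interval starting at $r_j$. The workloads of head and tail add up to $\ell_j(|W_j|-\lambda_j)=p_j$.

*2) Algorithm analysis.*

**Lemma 6 (Heads).** The heads of class $k$ form a $2^{k+1}$-bounded instance.

*Proof of Lemma 6:* A head has no more forced work than its job, so it suffices to prove the claim for the original jobs of class $k$. Suppose it fails. Let $j$ be the first index for which the set $A$ of class-$k$ jobs up to $j$ is not $2^{k+1}$-bounded.

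Let $Q$ be the optimal profile of $A$, and let $S=\{Q>2^{k+1}\}$. This set is non-empty, since otherwise $A$ would be $2^{k+1}$-bounded. By Lemma 1, $f_A(S)>2^{k+1}|S|$. Minimality of $j$ then forces $f_j(S)>0$, that is, $|S\cap W_j|>\lambda_j$. As $Q\le P_j$, this gives $k_j\ge k+1$, a contradiction. ∎

**Lemma 7 (Tails).** At every time $t$, the tails have total speed at most $3P^*(t)$.

*Proof of Lemma 7:* Group the jobs whose tail contains $t$ by the integer $k$ with $2^{k-1}<P_j(t)\le2^k$. Then $k\le k_j$ for every job $j$ in group $k$.

Let $i$ be the last job of group $k$, and let $j$ be any job of that group. On $H_j$ we have $P_i\ge P_j>2^k\ge P_i(t)$. Since $|H_j|>\lambda_j$, the optimal schedule of jobs $1,\dots,i$ runs $j$ somewhere in $H_j$. By (1), it runs $j$ at full speed at time $t$. The speed limits in group $k$ thus sum to at most $P_i(t)\le\min\{2^k,P^*(t)\}$.

At most one non-empty group has $2^k\ge P^*(t)$. The others contribute at most $2P^*(t)$ in total. ∎

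**Theorem 8 (Pointwise competitiveness).** For every DSL instance, TRACK produces a feasible schedule $s$ with
$$\mathrm{PF}_s(t)\le75\,P^*(t)\qquad\text{for all }t.$$

*Proof of Theorem 8:* Feasibility follows from Lemma 6 and Theorem 5. The heads of class $k$ have total speed at most $18\cdot2^{k+1}$, and their windows lie in $\{P^*>2^k\}$. Summing over all $k$ with $2^k<P^*(t)$ gives at most $72P^*(t)$. Lemma 7 accounts for the rest. ∎

In particular, $\int\bar F(\mathrm{PF}_s)\le\int\bar F(75P^*)$ for every increasing $\bar F$, even one that also depends on time.

**Corollary 1.** TRACK is $75^\alpha$-competitive for energy, for every $\alpha>1$. No online algorithm is better than $\frac12(4/3)^\alpha$-competitive.

*Proof of Corollary 1:* The upper bound follows from Theorem 8. The lower bound is the classical two-job argument (cf. [3]), here with both speed limits equal to 2. Release workload 2 with window $[0,2)$. If the algorithm does at least $4/3$ work by time 1, it pays at least $(4/3)^\alpha$, while the optimum is 2. Otherwise release workload 2 with window $[1,2)$. The algorithm then pays at least $(8/3)^\alpha$, while the optimum is $2\cdot2^\alpha$. ∎

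**Corollary 2.** Preemptive machine minimization with integral release times and deadlines has a 75-competitive online algorithm.

*Proof of Corollary 2:* Set $\ell_j=1$ for all $j$. If $m$ machines suffice, the instance is $m$-bounded, so $P^*\le m$ by part 1 of Lemma 1. The amounts that TRACK processes in a unit slot are known at the start of that slot. Each is at most 1, and they sum to at most $75m$. McNaughton's wrap-around rule [10] places them on at most $75m$ machines. ∎

## V. Scheduling rules for a given profile

The algorithm is now given a profile $P$ in advance, together with the promise that the instance fits under it. The profile need not be optimal. It may, for example, be a limit imposed by the grid operator. We write $\mu(S)=\int_SP$ and call this the *capacity* of $S$.

### A. Lower bound

The adversary uses shrinking sets, as in the load balancing lower bound of Azar, Naor and Rom [9]. Speed limits allow it to give each type of job a nearly private interval, although all windows overlap.

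**Theorem 9.** For every integer $c\ge1$ there is a profile $P$ with the following property. Every deterministic online rule fails to follow $P$ within factor $c$ on some instance that has at most $2(4c)^{4c}$ jobs and a feasible schedule with profile exactly $P$.

*Proof of Theorem 9:* Let $b=4c$ and $N=b^b$. The horizon consists of consecutive intervals $G_1,\dots,G_b,M_1,\dots,M_N$. The profile is constant on each of them, with
$$|G_r|=3^N,\quad\mu(G_r)=b^{b-r},\qquad|M_i|=3^i,\quad\mu(M_i)=1.$$
A job of *type* $i$ has workload 1, speed limit $3^{-i}$, and its deadline at the end of $M_i$.

Let $A_0=\{1,\dots,N\}$. At the start of $G_r$, release one job of each type in $A_{r-1}$. At the end of $G_r$, let $A_r$ consist of the $b^{b-r}$ types in $A_{r-1}$ that have received the least total work so far. Then $A_b=\{i^*\}$, and we release one further job of type $i^*$ at the end of $G_b$. There are at most $2N$ jobs.

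Offline, a type-$i$ job released at the start of $G_r$ runs uniformly in $G_r$ if $i\in A_r$, and in $M_i$ otherwise. The final job runs in $M_{i^*}$. This schedule is feasible and has profile exactly $P$.

Suppose that the rule stays below $cP$. During $G_r$, the average work received by the types in $A_{r-1}$ grows by at most $c/b=1/4$. Passing to $A_r$ does not increase this average. Hence type $i^*$ receives at most $b/4=c$ work before $M_1$. It receives at most $c$ in $M_{i^*}$. In the intervals between, each of its $b+1$ jobs receives at most $\sum_{i<i^*}3^{i-i^*}<1/2$. The total is less than $2c+(b+1)/2<b+1$, so a deadline is missed. ∎

The factor must therefore be $\Omega(\log n/\log\log n)$. Since $\Delta\le3^N$ here, it must also be $\Omega(\log\log\Delta/\log\log\log\Delta)$. Randomization does not help, because the expected schedule of an always feasible randomized rule is itself a feasible deterministic rule.

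If $P(t)$ is revealed only at time $t$, the optimal factor is exactly $n$. Running every job at speed $\min\{\ell_j,P(t)\}$ attains it. For the converse, take one interval $G$ of length $K^n$ and capacity 1, followed by intervals $M_1,\dots,M_n$ with $|M_i|=K^i$. Release $n$ unit jobs at the start, where job $i$ has limit $K^{-i}$ and its deadline at the end of $M_i$. Under a rule with factor $c$, some job $i$ receives at most $c/n$ in $G$. Give $M_i$ capacity 0 and every other $M_{i'}$ capacity 1. The instance fits under this profile, but job $i$ receives at most $c/n+1/(K-1)$. Letting $K$ grow shows $c\ge n$.

### B. Online algorithm using flows

*1) Algorithm formulation.* A *task* $(u,p)$ has a workload $p$ and a *cap* $u$. The cap is a step function that bounds the speed of the task and vanishes before its release. Job $j$ becomes the task with cap $u_j=\min\{\ell_j,P\}\mathbf 1_{W_j}$. These tasks still fit under $P$. The *slack* of job $j$ is $\Lambda_j=\int u_j-p_j\ge0$.

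For every job set $A$,
$$\mu\Big(\Big\{\sum_{j\in A}u_j\ge2P\Big\}\Big)\le\sum_{j\in A}\Lambda_j.\tag{4}$$
Indeed, let $y$ be a schedule under $P$ with exact workloads. The non-negative function $\sum_{j\in A}(u_j-y_j)$ has integral $\sum_{j\in A}\Lambda_j$, and it is at least $P$ on the set in (4).

Algorithm LAYERS$(R,B)$ has layers $1,\dots,R$. Each layer holds tasks and a *plan* that completes their remaining work with profile at most $2P$. Every new task is offered to layer 1.

- **Admission.** When $(u,p)$ is offered, the layer computes a new plan. This plan completes exactly the remaining work of the tasks already held, and gives the new task as much work as possible, up to $p$. Let $x$ be the planned speed of the new task. If $\int x=p$, the layer holds $(u,p)$. Otherwise the layer *overflows*: it holds $(x,\int x)$ and offers $(u-x,\,p-\int x)$ to the next layer. Whatever leaves layer $R$ is discarded.
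- **Execution.** Unfinished tasks run at their planned speeds. In addition, a shared reserve of speed $BP(t)$ raises unfinished tasks to their caps, highest layer first, until it is used up. A task stops when it is complete.

Admission is a maximum flow computation in the network of [1]. Time is cut at all steps of $P$ and of the caps, and an interval $M$ has sink capacity $2\mu(M)$. We trim the old plan to the remaining workloads and augment from the new task.

At an overflow at time $t$, let $T\subseteq[t,\infty)$ be the union of the intervals reachable from the new task in the residual network, through task and interval vertices only. Maximality gives two properties.

- **(O1)** The profile of the plan equals $2P$ on $T$.
- **(O2)** The new task, and every task with planned work in $T$, is planned at its cap on $[t,\infty)\setminus T$.

*2) Algorithm analysis.* Although all layers share one reserve, it reduces the overflow by a factor $B$ in every layer.

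**Lemma 10.** If a job set $A$ fits under $P$, then LAYERS$(R,B)$ respects all caps and has profile at most $(2R+B)P$. It completes all work that it does not discard, and it discards at most $B^{1-R}\sum_{j\in A}\Lambda_j$.

*Proof of Lemma 10:* Only the last claim is not immediate. Let $V_i$ be the total workload offered to layer $i$, so that $V_{R+1}$ is discarded. Let $T_i$ be the union of the sets $T$ over all overflows of layer $i$.

*Step 1: the tasks offered to each layer fit under $P$, and $V_{i+1}\le\mu(T_i)$.* Inductively, let $y$ be a schedule under $P$, with exact workloads, for the tasks offered to layer $i$. Consider an overflowing task $(u,p)$ with index $j$ and planned speed $x$. The function $(y_j-x)^+$ is at most $\min\{y_j,u-x\}$ and has integral at least $p-\int x$. By (O2), it vanishes outside $T_i$. These functions prove both assertions.

*Step 2: $\mu(T_i)\le V_i/B$.* Let $X$ be the set of times at which some unfinished task held by layer $i$ runs below its cap. At such times, the entire reserve goes to layers $i,\dots,R$. These layers perform at most $V_i$ work in total, so $\mu(X)\le V_i/B$. Put $U=T_i\cup X$.

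Number the overflows of layer $i$ by $e=1,2,\dots$, with sets $T^e$. Let $N^e=T^e\setminus\bigcup_{e'<e}T^{e'}$. For a task $j$ of this layer, let $z_j$ be the sum over $e$ of the work that the plan made at overflow $e$ assigns to $j$ in $N^e$. By (O1),
$$\sum_jz_j=2\mu(T_i).$$

We claim that $z_j\le\int_Uy_j$. Suppose $z_j>0$. Let $e$ be the first overflow contributing to $z_j$, and let $t$ be its time. Task $j$ is unfinished at $t$, so before $t$ it ran at its cap outside $X$. By (O2), plan $e$ runs it at its cap on $[t,\infty)\setminus T^e$. This set contains $[t,\infty)\setminus U$ and every $N^{e'}$ with $e'>e$. Hence the past execution, continued by plan $e$, gives $j$ at least $z_j$ work in $T_i$ and runs it at its cap everywhere outside $U$.

Let $(u,p)$ be task $j$ as it was offered. The task actually held has workload at most $p$, and by (O2) its cap equals $u$ outside $T_i$. Therefore
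$$z_j+\int_{U^c}u\le p=\int y_j\le\int_Uy_j+\int_{U^c}u,$$
which proves the claim. Summing over $j$ gives
$$2\mu(T_i)\le\mu(U)\le\mu(T_i)+V_i/B.$$

*Step 3: conclusion.* Steps 1 and 2 give $V_{i+1}\le V_i/B$. By (O1), the original caps sum to at least $2P$ on $T_1$. So (4) gives $V_2\le\mu(T_1)\le\sum_{j\in A}\Lambda_j$. ∎

It remains to make up for the discarded work, and to handle slacks of very different magnitudes.

**Theorem 11.** There is a deterministic online rule that, given $P$, follows it within factor $O(\log n/\log\log n)$ on every $n$-job instance that fits under $P$. The rule need not know $n$. By Theorem 9, this order is optimal.

*Proof of Theorem 11:* Assume first that an upper bound $n\ge2$ on the number of jobs is known. Put
$$B=\max\{2,\sqrt{\log n}\},\qquad R=1+\lceil6\log_Bn\rceil.$$
Group the jobs of positive slack by the integer $k$ with $n^{3k}\le\Lambda_j<n^{3k+3}$. Simulate LAYERS$(R,B)$ separately on each group, and let $x_j$ be the total simulated speed of job $j$. For jobs of slack zero, set $x_j=u_j$. The slacks in the group of $j$ sum to at most $n^4\Lambda_j$. Lemma 10 therefore gives
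$$p_j-\Lambda_j/n^2\le\int x_j\le p_j.\tag{5}$$

For $z\ge0$, let
$$Z(z)=\Big\{t:\sum_{i:\,\Lambda_i\le z}u_i(t)>2P(t)\Big\}.$$
Whether $t\in Z(z)$ is known at time $t$, and $\mu(Z(z))\le nz$ by (4). The rule sets
$$s_j(t)=\begin{cases}0&\text{if }t\in Z(\Lambda_j/n^3),\\[2pt]x_j(t)+\big(u_j(t)-x_j(t)\big)/n&\text{otherwise.}\end{cases}$$

*Feasibility.* Clearly $0\le s_j\le u_j$. By (5), the term $(u_j-x_j)/n$ has integral at least $\Lambda_j/n$. Since $u_j\le P$, the suspension on $Z(\Lambda_j/n^3)$ removes at most $\Lambda_j/n^2$ work. Thus
$$\int s_j\ge p_j+\Lambda_j\big(1/n-2/n^2\big)\ge p_j.$$

*Profile.* Among the jobs running at time $t$, let $j$ have the largest slack. Since $t\notin Z(\Lambda_j/n^3)$, the jobs of slack at most $\Lambda_j/n^3$ contribute at most $2P(t)$. All other running jobs belong to at most two groups. Their simulated speeds sum to at most $2(2R+B)P(t)$, and their additional terms sum to at most $P(t)$. The factor is therefore at most
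$$4R+2B+3=O(\log n/\log\log n).$$

If $n$ is unknown, split the jobs in order of release into batches of sizes $2^{2^i}$ for $i=1,2,\dots$, and treat each batch separately. Batch $i$ costs a factor $O(2^i/i)$, and only indices $i\le\log_2\log_2n+1$ occur. The sum is again $O(\log n/\log\log n)$. ∎

### C. Profiles of bounded range

Let $L_k=\{t:2^{k-1}<P(t)\le2^k\}$, and let $\kappa$ be the number of non-empty sets $L_k$. Then $\kappa\le2+\log_2\Delta$.

**Theorem 12.** There is a deterministic online rule that, given $P$, follows it within factor $72\kappa$ on every instance that fits under $P$.

*Proof of Theorem 12:* On the release of job $j$, choose $\theta_j\ge0$ such that the numbers $\lambda_{jk}=\min\{|W_j\cap L_k|,\ \theta_j2^{-k}\}$ satisfy
$$p_j=\ell_j\sum_k\big(|W_j\cap L_k|-\lambda_{jk}\big).\tag{6}$$
This is possible by continuity, because the job fits under $P$.

Concatenate the intervals of $L_k$ into a time axis of their own. On this axis, create a job with window $W_j\cap L_k$, speed limit $\ell_j$ and laxity $\lambda_{jk}$, unless its workload would be zero. We show that these jobs form a $2\kappa2^k$-bounded instance. FLAT then schedules them with profile at most $36\kappa2^k\le72\kappa P$, and (6) gives feasibility.

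Let $S\subseteq L_k$ be a finite union of intervals, and put $S_k=S$. For each other non-empty $L_i$, apply Lemma 2 with $g=2^k\mathbf 1_S$ and $w=2^i\mathbf 1_{L_i}$, and put $S_i=U\cap L_i$. Then $\mu(S_i)\le2\cdot2^k|S|$ for all $i$.

Suppose that the job created from $j$ has positive forced work in $S$. Then $\lambda_{jk}=\theta_j2^{-k}$ and $2^k|S\cap W_j|>\theta_j$. Either alternative of Lemma 2 now gives $|S_i\cap W_j|\ge\lambda_{ji}$ for every $i\ne k$. By (6), any schedule under $P$ gives job $j$ at least
$$\ell_j\sum_i\big(|S_i\cap W_j|-\lambda_{ji}\big)\ge\ell_j\big(|S\cap W_j|-\lambda_{jk}\big)$$
work in $\bigcup_iS_i$. Summing over these jobs bounds the forced work in $S$ by $\sum_i\mu(S_i)\le2\kappa2^k|S|$. ∎

## VI. Conclusion

Speed limits rule out following a profile exactly, and the size of the loss depends on the profile. The optimal profile can be followed within a constant factor at every moment, without being known. An arbitrary feasible profile costs a factor $\Theta(\log n/\log\log n)$ when announced in advance, and a factor $n$ when revealed in real time.

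We have not optimized the constant 75. For energy alone, our bound improves on that of Optimal Available only when $\alpha>75$. The best pointwise constant remains open, as does the performance of TRACK on real charging data. In terms of $\Delta$ alone, the optimal factor lies between $\Omega(\log\log\Delta/\log\log\log\Delta)$ and $O(\log\Delta)$, and we have not closed this gap.
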